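\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Worst-Case Harm of Bounded Sensor Attacks and Disturbances in Forward-Looking Vehicle Platoons: Power Laws and a Staircase Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A detector that never raises a false alarm must accept every attack that stays within the noise bounds. In this paper the harm of such attacks is determined, under the best possible controller, for a platoon of $N$ followers in which no car has information from the cars behind it. The gap and speed sensors carry errors of at most $\zeta$ and $\rho$. The other sensors and the dynamics carry worst-case errors with an arbitrarily small positive bound. Suppose all speeds must stay within $\mu$ of the cruise speed, where $\mu/(2\rho)>1$ is not an integer. Then the smallest gap deviation that can be guaranteed is of order $N^{1/K}$, with $K=\lfloor\mu/(2\rho)\rfloor$. The lower bound holds for nonlinear, time-varying and heterogeneous controllers, even with perfect forward communication. Its order is attained by a memoryless staircase controller that does not communicate. A dual power law is proven for a fixed gap margin. When both margins are large, the logarithm of the largest feasible platoon length is found up to constant factors, and asymptotically exactly if one margin dominates.
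\end{abstract}

\section{Introduction}
\noindent Cooperative adaptive cruise control (CACC) lets cars drive closely behind each other using local sensors and messages from the car ahead \cite{Ploeg}. All of these signals can be corrupted, and a malicious attacker will keep the corruption small enough to avoid detection \cite{Teixeira}. Safety therefore depends on the harm that undetected attacks can do.

Keijzer and Ferrari \cite{KF} raised this question for simultaneous attacks on the communication and on all sensors of a car. They classified these attacks and assessed their harm by simulating a pair of cars. For attacks that their observer can estimate, they concluded that the harm is limited, and is reduced by tighter thresholds. Thresholds cannot be tightened beyond the noise, however. This leaves open what an attacker can achieve by coordinating noise-sized errors along a whole platoon, and what any controller can do about it.

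Error growth along a platoon is the subject of string stability. Limitations are known for linear controllers \cite{Seiler,Middleton}, and for identical nonlinear digital controllers that use relative measurements only \cite{Farnam}. The usual remedy is feedback from absolute quantities such as the car's own speed, see \cite{Ploeg,Besselink} and the recent nonlinear designs \cite{Theodosis,Trakas}. In the attack model of \cite{KF} the speed measurement is corrupted too.

The closest earlier results concern gradient clock synchronisation \cite{FanLynch,LLW,KuhnOshman,Lenzen}, where clock values and rates play the roles of positions and speeds. With two-way communication and a fixed, sufficiently large range of rates, the optimal offset between neighbours is logarithmic in the network diameter \cite{LLW}. These algorithms make a clock wait for neighbours that lag behind. A CACC car cannot do so, as it does not see its follower. This turns out to change the answer, and the contributions are as follows:
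\begin{itemize}
\item A lower bound on the harm of bounded sensor errors, combined with an arbitrarily small disturbance, is proven for all forward-looking controllers (Theorem~\ref{thm:attack}).
\item A memoryless controller without communication is designed, whose speed command is a staircase function of the spacing error (Theorem~\ref{thm:control}).
\item The two bounds are shown to match (Theorem~\ref{thm:main}). If either the speed margin or the gap margin is fixed, outside a discrete set of values and above a minimum, the other must grow as a power of $N$. The exponent is found exactly.
\end{itemize}

Two ideas are borrowed from clock synchronisation: shifting indistinguishable executions on nested scales \cite{FanLynch,LLW}, and measuring the excess above discrete levels by potentials \cite{LLW,KuhnOshman}. The new ingredients are an attack that exploits causality along the platoon as well as in time, and a three-point inequality (Lemma~\ref{lem:three}) that removes the need to wait for followers.

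\section{Platoon Model}
\noindent In this section the vehicles, the attacker and the measure of harm are introduced.

\subsection{Vehicle and Sensor Model}
\noindent Car $0$ leads and cars $1,\dots,N$ follow. All variables are deviations from a steady cruise with speed $v^\circ$ and gaps $d^\circ$. With $d_i=p_{i-1}-p_i$, each follower obeys
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
&\dot p_i=v_i,\quad \dot v_i=a_i,\quad \tau_i\dot a_i=-a_i+u_i+w_i,\\
&y_i=\begin{bmatrix}d_i& v_{i-1}-v_i& v_i& a_i\end{bmatrix}^\top+\Delta_i .
\end{aligned}\right.
\end{equation}
The time constants $\tau_i\in[\underline\tau,\bar\tau]\subset(0,\infty)$ are known, and $\Delta_i$ is the sum of the noise and the injected data. Up to sign conventions this is the model of \cite{KF}, with an added disturbance $w_i$ such as wind. Without it, a car could compute its speed from its own input and ignore its speed sensor.

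\subsection{Attacker Capabilities}
\noindent A choice of the signals $(w_i,\Delta_i)$ for all followers will be called a \emph{scenario}.

\begin{assumption}\label{ass:bound}
Scenarios are \emph{admissible}: they are measurable and satisfy, for all $i$ and at all times,
\[
|\Delta_{i,1}|\le\zeta,\quad |\Delta_{i,3}|\le\rho,\quad |\Delta_{i,2}|,|\Delta_{i,4}|,|w_i|\le\sigma ,
\]
where $\zeta,\rho,\sigma>0$ are known.
\end{assumption}

\begin{remark}
If these are the bounds for healthy operation, no detector that guarantees the absence of false alarms can flag an admissible scenario. The lower bounds below then apply to every such detector. If they bound the noise plus the injections that a given detector overlooks, the upper bounds cover all those injections. The unbounded stealthy attacks of \cite{KF} are excluded. No statistical assumption is made, and the worst case is taken over the disturbance as well as the sensor errors.
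\end{remark}

\subsection{Controllers and Margins}
\begin{definition}\label{def:forward}
A controller is \emph{forward-looking} if $u_i(t)$ is a function of the values $y_j(s)$ with $j\le i$ and $s\le t$. It is required that, for each admissible scenario and all $i$ and $t$, the closed loop of cars $1,\dots,i$ has exactly one solution on $[0,t]$.
\end{definition}

This allows unlimited memory, dependence on $i$, $t$ and $N$, and instantaneous, secure communication from all cars ahead.

\begin{definition}
Let $p_0\equiv0$ and let the followers start from the zero state. The margins $(\mu,B)$ are \emph{feasible} for $N$ if some forward-looking controller guarantees
\begin{equation}\label{eq:margins}
|v_i(t)|\le\mu,\qquad |d_i(t)|\le B
\end{equation}
for all $1\le i\le N$, $t\ge0$ and admissible scenarios. The supremum of such $N\ge0$ is denoted by $N^*$.
\end{definition}

Feasibility for $N$ implies feasibility for all shorter platoons. The margins will be normalised as
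\[
m=\frac{\mu}{2\rho},\qquad b=\frac{B+\zeta}{2\zeta}.
\]

\section{Attack Construction}
\noindent In this section a necessary condition for feasibility is derived. Fix a forward-looking controller and an integer $q\ge2$, and put $\eta=1-1/q$. Time will be measured in units of $\zeta/\rho$, and the normalised lag of car $l$ is
\[
z(l,t)=-\frac{p_l(\zeta t/\rho)}{2\zeta}.
\]
The margins \eqref{eq:margins} then read
\begin{equation}\label{eq:zmargins}
|\partial_tz(l,t)|\le m,\quad |z(l-1,t)-z(l,t)|\le b-\tfrac12 .
\end{equation}

\subsection{Elementary Operations}
\noindent Define the quadrant $Q(j,s)=\{(l,t):l>j,\ t>s\}$. For $\varsigma=\pm1$, a scenario is said to have \emph{bias} $\varsigma$ on a quadrant if there $w_l=0$ and $\Delta_l=\varsigma[\zeta\ \ 0\ \ {-\rho}\ \ 0]^\top$.

\begin{lemma}\label{lem:ops}
There is an integer $L_q\ge1$, depending only on $q,\zeta,\rho,\sigma,\bar\tau$, for which the following holds.
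\begin{enumerate}
\item (\emph{Reset}) An admissible scenario can be given either bias on $Q(j,s)$ without changing $z$ outside $Q(j,s)$.
\item (\emph{Push of size $\ell$}) Let an admissible scenario have bias $\varsigma$ on $Q(j,s)$, and let $\ell\ge L_q$ be an integer. Then it can be modified admissibly on $Q(j,s)$ such that $z$ is unchanged outside $Q(j,s)$, and changes by $\varsigma\eta\ell$ wherever $l\ge j+\ell$ and $t\ge s+\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Definition~\ref{def:forward}, $z(l,t)$ depends only on the scenario at points $(l',t')$ with $l'\le l$ and $t'\le t$. If $(l,t)\notin Q(j,s)$, none of these lies in $Q(j,s)$. This proves 1).

For 2), fix a smooth $\chi$ with $0\le\chi'\le1$, equal to $0$ on $(-\infty,0]$ and to $\eta$ on $[1,\infty)$. As a function of physical time $t$, let
\[
\phi_l(t)=-2\varsigma\zeta\min\{(l-j)_+,\ell\}\,\chi\Big(\frac{\rho t/\zeta-s}{\ell}\Big).
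\]
Add $\ddot\phi_l+\tau_l\dddot\phi_l$ to $w_l$, and subtract
\[
\begin{bmatrix}\phi_{l-1}-\phi_l&\dot\phi_{l-1}-\dot\phi_l&\dot\phi_l&\ddot\phi_l\end{bmatrix}^\top
\]
from $\Delta_l$. These changes vanish outside $Q(j,s)$. The positions $p_l+\phi_l$ satisfy \eqref{eq:model} in the new scenario with the old measurements and inputs. By uniqueness they form the new solution, so $z$ changes as stated.

Since $\varsigma(\phi_{l-1}-\phi_l)\in[0,2\zeta]$ and $-\varsigma\dot\phi_l\in[0,2\rho]$, the new $\Delta_{l,1}$ and $\Delta_{l,3}$ respect their bounds. The other three signals were zero on $Q(j,s)$, and their changes are $O(1/\ell)$ uniformly in $l$ and $t$. They are therefore at most $\sigma$ if $L_q$ is large enough.
\end{proof}

\subsection{Attack on Nested Scales}
\noindent The attack compares the lag of a front car at a late time with that of a rear car at an early time. Neither of these can be influenced by what the cars between them do in the meantime. The full error budget can thus be spent again at every scale.

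\begin{theorem}\label{thm:attack}
Let $q\ge2$, $\lambda\ge1$ and $K\ge0$ be integers. If $(\mu,B)$ is feasible for some $N\ge L_q(q\lambda)^K$, then
\begin{align}
m+b/\lambda&\ge(K+1)\eta^2,\label{eq:first}\\
b+m/\lambda&\ge(K+1)\eta^2.\label{eq:second}
\end{align}
\end{theorem}
\begin{proof}
Write $L=L_q$, $M=q\lambda$ and $\ell_0=LM^K$. A \emph{box} $(j,s,\ell,T)$ has length $\ell$, duration $T$ and, in a given scenario, value
\[
E=z(j,s+T)-z(j+\ell,s).
\]
Both points lie outside $Q(j,s)$, so a reset on $Q(j,s)$ preserves $E$. A box $(j,s,M\ell,MT)$ has the $M$ \emph{children} $(j_k,s_k,\ell,T)$, where
\[
j_k=j+k\ell,\quad s_k=s+(M-1-k)T,\quad 0\le k<M .
\]
As $(j_k+\ell,s_k)=(j_{k+1},s_{k+1}+T)$, the values of the children add up to the value of the parent.

First, \eqref{eq:first} is proven. Consider a parent with value $E$ whose children have $\ell\ge L$ and $T=\lambda\ell$, and reset to bias $+1$ on $Q(j,s)$. For any one child with $k\ge\lambda$, apply a push of size $\lambda\ell$ on $Q(j,s_k)$. This raises $z(j_k,s_k+T)$ by $\eta T$ and leaves $z(j_k+\ell,s_k)$ unchanged. The option is available for $M-\lambda=\eta M$ of the children. Averaging over $k$ shows that some child, in some admissible scenario, has value at least $E/M+\eta^2T$. The ratio of value to duration has thus increased by at least $\eta^2$.

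The box $(0,0,\ell_0,\lambda\ell_0)$ has value zero. After $K$ such steps, a box $(j,s,L,\lambda L)$ with $E\ge K\eta^2\lambda L$ is obtained. Reset to bias $+1$ on $Q(j,s)$ and let $i=j+L$. By the gap bound in \eqref{eq:zmargins},
\[
z(i,s+\lambda L)-z(i,s)\ge E-bL .
\]
Divide $[s,s+\lambda L]$ into $\lambda$ intervals of length $L$. On one of them, $[s',s'+L]$, the increment of $z(i,\cdot)$ is at least $(K\eta^2-b/\lambda)L$. A push of size $L$ on $Q(j,s')$ adds $\eta L$ to this increment. The speed bound in \eqref{eq:zmargins} now gives $m\ge K\eta^2+\eta-b/\lambda$, which implies \eqref{eq:first}.

Next, \eqref{eq:second} is proven. Let the children have $\ell\ge L$ and $T=\ell/\lambda$, and reset to bias $-1$ on $Q(j,s)$. For the $\eta M$ children with $k\le M-1-\lambda$ it holds that $s_k\ge s+\ell$. A push of size $\ell$ on $Q(j_k,s)$ then lowers $z(j_k+\ell,s_k)$ by $\eta\ell$ and leaves $z(j_k,\cdot)$ unchanged. By averaging, the ratio of value to length can be increased by at least $\eta^2$ per step.

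To start, take bias $+1$ on $Q(0,0)$, with and without a push of size $\ell_0$. The two values of $z(\ell_0,\ell_0)$ differ by $\eta\ell_0$, so one has modulus at least $\eta\ell_0/2$. It may be assumed negative, because \eqref{eq:zmargins} and Lemma~\ref{lem:ops} are unaffected by replacing $z$ with $-z$ and exchanging the biases. The box $(0,\ell_0,\ell_0,\ell_0/\lambda)$ then has value at least $\eta\ell_0/2$. After $K$ steps a box of length $L$ and duration $L/\lambda$ is obtained, for which \eqref{eq:zmargins} gives
\[
(K\eta^2+\eta/2)L\le E\le(b-\tfrac12)L+mL/\lambda .
\]
As $(1+\eta)/2\ge\eta^2$, this implies \eqref{eq:second}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:first} uses only $v_i\ge-\mu$ and $d_i\ge-B$. Suppose $N\ge L_q(q\lambda)^K$ and \eqref{eq:first} fails for $B=d^\circ$. Then some admissible scenario causes a collision, or slows a car down by more than $\mu$.
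\end{remark}

The harmful scenario can be found without knowing the controller.

\begin{corollary}
Let $N\ge L_q(q\lambda)^K$, and let \eqref{eq:first} or \eqref{eq:second} fail. Then there is one random admissible scenario under which every forward-looking controller violates \eqref{eq:margins} with probability one. This includes controllers with private randomness.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:attack} can be started at any time $s_0$, after any admissible past. For \eqref{eq:first}, the box $(0,s_0,\ell_0,\lambda\ell_0)$ has $E\ge0$ after a possible change of sign. For \eqref{eq:second}, all times are shifted by $s_0$. Only the window $[s_0,s_0+2\lambda\ell_0]$ is inspected, and on this window each scenario used is determined by finitely many discrete choices.

Hence there is a finite list of scenario segments, independent of the controller and of the past, at least one of which leads to a violation. In successive windows, draw a segment from this list uniformly and independently. Each draw succeeds with conditional probability bounded away from zero, which proves the claim. For a randomised controller, condition on its randomness.
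\end{proof}

\section{Controller Design}
\noindent In this section the staircase controller is presented and its margins are bounded. The main tool, which concerns an abstract chain, is given first.

\subsection{A Three-Point Inequality}
\noindent Let $X_0,\dots,X_J$ be locally absolutely continuous on $[0,\infty)$, and let $G_n=X_{n-1}-X_n$. For thresholds $A\in\mathbb R^J$, the largest excess over any stretch of the chain is
\[
\Psi(A)=\sup_{t\ge0}\ \max_{0\le l\le i\le J}\ \sum_{n=l+1}^{i}\big(G_n(t)-A_n\big)\ge0 .
\]

\begin{lemma}\label{lem:three}
Let $0<x<1$, $\alpha\le\gamma$ and, element-wise, $A\le C$ and $G(0)\le C$. Define
\[
H=xA+(1-x)C,\qquad\beta=x\alpha+(1-x)\gamma .
\]
Suppose that at almost every time $\dot X_0\le\alpha$ and, for all $n\ge1$,
\begin{equation}\label{eq:implications}
\begin{aligned}
G_n\le A_n&\ \Rightarrow\ \dot X_n\le\alpha,\\
G_n\ge H_n&\ \Rightarrow\ \dot X_n\ge\beta,\\
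G_n\le C_n&\ \Rightarrow\ \dot X_n\le\gamma .
\end{aligned}
\end{equation}
Then $\Psi(H)\le x\Psi(A)$.
\end{lemma}
\begin{proof}
Assume $\Psi(A)<\infty$. Let $V(t)$ be the maximum of
\begin{equation}\label{eq:lyap}
x\sum_{n=l+1}^{i}(G_n-A_n)+(1-x)\sum_{n=j+1}^{i}(G_n-C_n)
\end{equation}
over $0\le l,j\le i\le J$. Since $G(0)\le C$, it holds that $V(0)\le x\Psi(A)$.

Consider a time at which $V>x\Psi(A)$, and a maximiser $(l,j,i)$. The second sum is positive, so $j<i$. The first sum is at least the second, because $l=j$ is allowed and $A\le C$. Hence also $l<i$. Lowering one of the indices by one cannot increase \eqref{eq:lyap}. Applied to $i$, this gives $G_i\ge H_i$. Applied to $l$, it gives $l=0$ or $G_l\le A_l$. Applied to $j$, it gives $j=0$ or $G_j\le C_j$.

Expression \eqref{eq:lyap} equals $xX_l+(1-x)X_j-X_i$ plus a constant. As $V$ is a maximum of finitely many absolutely continuous functions, its derivative is almost everywhere that of any maximiser. By \eqref{eq:implications},
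\[
\dot V\le x\alpha+(1-x)\gamma-\beta=0
\]
almost everywhere on $\{V>x\Psi(A)\}$. Therefore $V\le x\Psi(A)$ at all times. Choosing $l=j$ in \eqref{eq:lyap} proves the lemma.
\end{proof}

\subsection{Staircase Controller}
\noindent The design parameters are a time constant $\theta>0$, a smoothing width $\varepsilon>0$, a step height $\nu>0$, a step length $\kappa>2\varepsilon$ and a number of steps $K\ge1$. The leader may now manoeuvre, with $|v_0|\le\bar v$ for a known $\bar v\ge0$. Define
\[
\hat\rho=\rho+2\theta\sigma+\frac{2\theta^2\sigma}{\underline\tau},\qquad
\hat\zeta=\zeta+2\theta\rho+\theta^2\sigma+\varepsilon .
\]
Let $f$ be the odd, continuous function with
\[
f(e)=\bar v+k\nu-\hat\rho\quad\text{for } (k-1)\kappa+\varepsilon\le e\le k\kappa-\varepsilon ,
\]
$k=1,\dots,K$, which is constant beyond the last step and linear on the remaining intervals. The controller is
\begin{equation}\label{eq:controller}
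\left\{\begin{aligned}
\hat e_i&=y_{i,1}-2\theta y_{i,3}-\theta^2y_{i,4},\\
u_i&=y_{i,4}+\frac{\tau_i}{\theta^2}\big(f(\hat e_i)-y_{i,3}-2\theta y_{i,4}\big).
\end{aligned}\right.
\end{equation}
It is Lipschitz, and hence forward-looking in the sense of Definition~\ref{def:forward}. It uses neither the wireless link nor the relative speed, so arbitrary attacks on those have no effect.

\begin{theorem}\label{thm:control}
Define
\[
x=\frac{2\hat\rho}{\nu},\quad \xi=\frac{2\hat\zeta+2\theta\nu}{\kappa},\quad r=\frac{x\xi}{1-x+x\xi},
\]
and $W=\bar v+K\nu$, and suppose $x+\xi\le1$. Let $p_0(0)=0$ and $|v_0|\le\bar v$, and let the followers start from the zero state. Under \eqref{eq:controller} and Assumption~\ref{ass:bound}, every follower satisfies at all times $|v_i|\le W$, $|a_i|\le2W/\theta$ and
\begin{equation}\label{eq:gap}
\begin{aligned}
|d_i|\le{}&(K-1)\kappa+\hat\zeta+2\theta W+\frac{2\theta\nu x}{1-x}\\
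&+2xr^{K-1}N\big(\hat\zeta+2\theta(\bar v+\nu)\big).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
First, the platoon is written as a chain with $J=3N$. Let $X_0=p_0$ and
\[
\begin{gathered}
X_{3i-2}=p_i+2\theta v_i+\theta^2a_i,\\
X_{3i-1}=p_i+\theta v_i,\qquad X_{3i}=p_i .
\end{gathered}
\]
The indices $3i-1$ and $3i$ will be called \emph{lag elements}. They satisfy $G_n=\theta\dot X_n$. The indices $n=3i-2$ will be called \emph{front elements}. For these, $G_n=d_i-2\theta v_i-\theta^2a_i$, and substituting \eqref{eq:controller} into \eqref{eq:model} gives
\[
\dot X_n=f(\hat e_i)-\Delta_{i,3}-2\theta\Delta_{i,4}+\frac{\theta^2}{\tau_i}(\Delta_{i,4}+w_i).
\]
Consequently,
\begin{equation}\label{eq:front}
|\dot X_n-f(\hat e_i)|\le\hat\rho,\qquad|G_n-\hat e_i|\le\hat\zeta-\varepsilon .
\end{equation}
In particular $|\dot X_{3i-2}|\le W$. The speeds $\dot X_{3i-1}$ and $\dot X_{3i}$ result from passing $\dot X_{3i-2}$ once and twice through a first-order lag with unit gain and zero initial state. They are thus also bounded by $W$. This gives the bounds on $v_i$ and $a_i$, as well as
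\begin{equation}\label{eq:dG}
d_i=G_{3i-2}+G_{3i-1}+G_{3i}\le G_{3i-2}+2\theta W .
\end{equation}

Second, Lemma~\ref{lem:three} is applied at each level $k=1,\dots,K$. Put
\[
\gamma_k=\bar v+k\nu,\quad\alpha_k=\gamma_k-\nu,\quad\beta_k=\gamma_k-2\hat\rho .
\]
For lag elements let $(A^k_n,H^k_n,C^k_n)=\theta(\alpha_k,\beta_k,\gamma_k)$, so that \eqref{eq:implications} is immediate. For front elements let
\[
A^k_n=(k-1)\kappa-\hat\zeta,\qquad H^k_n=A^k_n+2\hat\zeta,
\]
and $C^k_n=A^k_n+2\hat\zeta/(1-x)$. Since $2\hat\zeta\le\xi\kappa\le(1-x)\kappa$, it holds that $C^k_n\le k\kappa-\hat\zeta$. By \eqref{eq:front}, the three premises in \eqref{eq:implications} imply, respectively,
\[
f(\hat e_i)\le\alpha_k-\hat\rho,\quad f(\hat e_i)\ge\gamma_k-\hat\rho,\quad f(\hat e_i)\le\gamma_k-\hat\rho .
\]
For $k=1$, the first of these uses that $f$ is odd and $\nu>2\hat\rho$. The conclusions in \eqref{eq:implications} then follow from \eqref{eq:front}. Moreover, $H^k$ and $\beta_k$ are the required convex combinations, $G(0)=0\le C^k$, and $\dot X_0\le\bar v\le\alpha_k$. With $\Psi_k=\Psi(H^k)$, the lemma gives
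\begin{equation}\label{eq:level}
\Psi_k\le x\Psi(A^k).
\end{equation}

Third, $\Psi_1$ is bounded. Let $\Sigma_i=\sum_{n=1}^iH^1_n\ge0$. The function $\max_{0\le i\le J}(X_0-X_i-\Sigma_i)$ is initially zero. When it is positive, a maximiser has $G_i\ge H^1_i$, so its derivative is almost everywhere at most $\bar v-\beta_1\le0$. Hence $X_0-X_i\le\Sigma_i$ at all times. The closed loop and all bounds are invariant under a change of sign, so also $|X_0-X_i|\le\Sigma_i$. Using $-A^1\le H^1$,
\[
\sum_{n=l+1}^i(G_n-A^1_n)\le(\Sigma_l+\Sigma_i)+(\Sigma_i-\Sigma_l)\le2\Sigma_J .
\]
Together with \eqref{eq:level}, this gives
\begin{equation}\label{eq:base}
\Psi_1\le2xN\big(\hat\zeta+2\theta(\bar v+\nu)\big).
\end{equation}

Lastly, let $k\ge2$. As $H^k\ge H^1$, the number $\Psi_k$ is finite. A stretch with $g$ front elements has at most $2g+2$ lag elements. Summing over such a stretch,
\[
\begin{aligned}
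\sum(H^k_n-A^k_n)&\le2\hat\zeta g+\theta\nu(2g+2)=\xi\kappa g+2\theta\nu\\
&\le\xi\sum(H^k_n-H^{k-1}_n)+2\theta\nu .
\end{aligned}
\]
Adding $\sum(G_n-H^k_n)$ to both sides yields
\[
\Psi(A^k)\le(1-\xi)\Psi_k+\xi\Psi_{k-1}+2\theta\nu .
\]
With \eqref{eq:level} and $c=2\theta\nu x/(1-x)$, this rearranges to
\[
\Psi_k-c\le r(\Psi_{k-1}-c).
\]
Thus $\Psi_K\le c+r^{K-1}\Psi_1$. The stretch consisting of one front element gives $G_{3i-2}\le(K-1)\kappa+\hat\zeta+\Psi_K$. By \eqref{eq:dG} and \eqref{eq:base} this proves the upper bound on $d_i$. The lower bound follows by a change of sign.
\end{proof}

\section{Harm Classification}
\noindent In this section the attack and the controller are compared, which gives the main result. Implied constants may depend on $\zeta,\rho,\sigma,\underline\tau,\bar\tau$ and on the margin that is held fixed.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:model} under Assumption~\ref{ass:bound}, with forward-looking controllers. Let $S=\min\{m,b\}$ and $R=\max\{m,b\}/S$.
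\begin{enumerate}
\item If $m<1$ or $b<1$ is fixed, $N^*$ is bounded uniformly in the other margin.
\item If $m>1$ is fixed and not an integer, then
\[
N^*=\Theta\big(b^{\lfloor m\rfloor}\big)\quad\text{as }b\to\infty .
\]
The infimum of the feasible gap margins is thus $\Theta(N^{1/\lfloor m\rfloor})$. Controller \eqref{eq:controller} attains this order with accelerations bounded independently of $N$.
\item If $b>1$ is fixed and not an integer, then
\[
N^*=\Theta\big(m^{\lfloor b\rfloor}\big)\quad\text{as }m\to\infty .
\]
\item If $S\ge4$, then $(4R)^{S/8}-1\le N^*\le L_2(4R)^{8S}$.
\item If $S\to\infty$ and $R\to\infty$, then
\[
\log N^*=(1+o(1))\,S\log R .
\]
\end{enumerate}
In 3)--5) no uniform bound on the accelerations is imposed.
\end{theorem}
\begin{proof}
First, the upper bounds on $N^*$ are proven. By Theorem~\ref{thm:attack}, $N^*<L_q(q\lambda)^K$ whenever \eqref{eq:first} or \eqref{eq:second} fails.

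For fixed $m$, take $K=\lfloor m\rfloor$ and $q$ so large that $g=(K+1)\eta^2-m>0$. Then \eqref{eq:first} fails for $\lambda=\lfloor b/g\rfloor+1$, so $N^*=O(b^K)$. Exchanging $m$ and $b$ and using \eqref{eq:second} completes the upper bounds in 1)--3).

For 4), take $q=2$, $\lambda=\lceil R\rceil\le2R$ and $K=\lfloor8S\rfloor$. One of the left-hand sides is then at most $2S<(K+1)/4$. For 5), take $\lambda=\lceil qR\rceil$ and $K=\lfloor S(1+1/q)/\eta^2\rfloor$. One left-hand side is at most $S(1+1/q)<(K+1)\eta^2$. Hence $\limsup\log N^*/(S\log R)\le(1+1/q)/\eta^2$, and $q$ is arbitrary.

Next, the lower bounds are proven with Theorem~\ref{thm:control}, taking $\bar v=0$ and $\nu=\mu/K$, so that $W=\mu$. For 2), let $K=\lfloor m\rfloor<m$. Fix $\varepsilon>0$ and a $\theta$ for which $x<1$, and take $\kappa=\zeta N^{1/K}$. Then $\xi$ and $r$ are $O(N^{-1/K})$, and $x+\xi\le1$ for large $N$. The right-hand side of \eqref{eq:gap} is $O(N^{1/K})$, while $|a_i|\le2\mu/\theta$. This proves 2).

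For the other cases, fix $N$ and $\kappa$ and let $\theta,\varepsilon\to0$. From here on $x$, $\xi$ and $r$ denote the limiting values, so $x=K/m$, while $\xi=2\zeta/\kappa$ can be chosen freely. The right-hand side of \eqref{eq:gap} tends to
\[
2\zeta\big((K-1)/\xi+\tfrac12+xr^{K-1}N\big).
\]
If this is less than $B=2\zeta(b-\frac12)$ and $x+\xi<1$, then the margins are feasible for $N$. Using $1/r\ge(1-x)/(x\xi)$, it follows for $x+\xi<1$ that
\begin{equation}\label{eq:achieve}
N^*+1\ge\frac1x\Big(b-1-\frac{K-1}{\xi}\Big)\Big(\frac{1-x}{x\xi}\Big)^{K-1}.
\end{equation}

For 3), take $K=\lfloor b\rfloor<b$ and fix $\xi<1$ with $(K-1)/\xi<b-1$. As $m\to\infty$, the right-hand side of \eqref{eq:achieve} is of order $m^K$.

For 4), take $K=\lfloor S/4\rfloor\ge S/8$ and $\xi=2K/b$, so that $x\le1/4$ and $\xi\le1/2$. Note that $mb=S^2R$. The middle factor in \eqref{eq:achieve} is at least $b/2-1\ge b/4$, and $b/(4x)\ge SR\ge4R$. Furthermore, $(1-x)/(x\xi)\ge3mb/(8K^2)\ge6R$. Hence $N^*+1\ge(4R)^K$.

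For 5), fix $\delta\in(0,1)$ and take $K=\lfloor(1-\delta)S\rfloor$ and $\xi=K/((1-\delta/2)b)$. Both $x$ and $\xi$ are at most $(1-\delta)/(1-\delta/2)<1$, and one of them is at most $1/R$. So $x+\xi<1$ for large $R$, while $x\xi\le1/R$ and $1-x\ge\delta$. The middle factor in \eqref{eq:achieve} is at least $\delta b/2-1$, which exceeds one for large $S$. Hence $N^*+1\ge(\delta R)^{K-1}$, and letting $\delta\to0$ proves 5).
\end{proof}

\begin{remark}
Each additional $2\rho$ of speed margin lowers the exponent of the gap margin from $1/K$ to $1/(K+1)$. The design used for 2) also works for any fixed $\bar v>0$. It then keeps $|v_i|\le\bar v+\mu$ and $|d_i|=O(N^{1/K})$ behind a manoeuvring leader.
\end{remark}

\begin{remark}
The growth is caused by \emph{simultaneous} errors in the gap and speed sensors, which is the situation considered in \cite{KF}. The proof of Theorem~\ref{thm:control} remains valid for $\rho=0$ or $\zeta=0$. Take $K=1$ and $\kappa$ large, and let $\theta,\varepsilon\to0$ for each $N$. If $\rho=0$, any $\mu>0$ and $B>\zeta$ are then feasible for all $N$. If $\zeta=0$, so are any $\mu>2\rho$ and $B>0$.
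\end{remark}

\section{Case Study}
\noindent In this section the staircase controller is compared analytically with the CACC law of \cite{Ploeg}, in the form used in \cite{KF}.

\subsection{Attack on the CACC Law}
\noindent For identical cars this law is $h\dot u_i=-u_i+h(k_pe_i+k_d\dot e_i)+u_{i-1}$, with $e_i=y_{i,1}-hy_{i,3}$ and stabilising gains. If only the gap sensors are attacked, then in the Laplace domain
\[
p_i=\frac{p_{i-1}+F\Delta_{i,1}}{hs+1},\quad F=\frac{h(k_p+k_ds)}{s^2(\tau s+1)+h(k_p+k_ds)} .
\]
Let the $\Delta_{i,1}$ be sinusoids of amplitude $\zeta$ and frequency $\omega=1/(h\sqrt N)$, with phases such that their contributions to $p_N$ add up. For $k\le N$ it holds that $|1+\mathrm jh\omega|^{-k}\ge\mathrm e^{-1/2}$. The steady-state amplitude of $v_N$ is therefore at least
\begin{equation}\label{eq:cacc}
\zeta\,|F(\mathrm j\omega)|\sqrt{N/\mathrm e}\,/h .
\end{equation}
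Since $F(0)=1$ and $d_N=hv_N-F\Delta_{N,1}$, both margins of this law grow at least as $\sqrt N$, even without a disturbance.

\subsection{Numerical Example}
\noindent The parameters in \cite{KF} are, in SI units, $\zeta=0.15$, $\rho=0.03$, $\tau=0.1$, $h=0.7$, $k_p=0.2$, $k_d=0.7$, $v^\circ=8.5$ and $d^\circ=7.45$. For $N=5000$, the amplitude \eqref{eq:cacc} is above $9$~m/s, which exceeds the cruise speed.

For the staircase controller, take $\sigma=0.15$, $\bar v=0$, $\theta=0.05$, $\varepsilon=0.025$, $\nu=0.35$, $\kappa=0.7$ and $K=4$. Then $x=0.3$ and $\xi<0.56$, and Theorem~\ref{thm:control} gives
\[
|v_i|\le1.4\text{ m/s},\qquad|d_i|\le(2.44+0.00093\,N)\text{ m}.
\]
Collisions are thus excluded for $N\le5000$ in every admissible scenario. The example only illustrates the scaling: the guaranteed acceleration bound is large, and neither actuator saturation nor ride comfort has been modelled.

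\section{Conclusion}
\noindent Sensor errors that no detector can flag, combined with an arbitrarily small disturbance, accumulate along every forward-looking platoon. For a fixed speed margin with non-integer $\mu/(2\rho)>1$, the best guaranteed gap deviation has been proven to be of order $N^{1/\lfloor\mu/(2\rho)\rfloor}$, and a dual law holds for a fixed gap margin. A perfectly secured forward link does not improve these exponents, since a staircase controller without communication already attains them.

Two cases are not settled sharply. At integer $m\ge2$, monotonicity only places the gap margin between the orders $N^{1/m}$ and $N^{1/(m-1)}$, and likewise for the speed margin at integer $b\ge2$. When $m$ and $b$ are large and comparable, $\log N^*$ is known only up to a constant factor. The effect of prescribed acceleration limits is also left for future research.

\begin{thebibliography}{99}
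\bibitem{Ploeg} J.~Ploeg, B.~T.~M. Scheepers, E.~van Nunen, N.~van~de Wouw, and H.~Nijmeijer, ``Design and experimental evaluation of cooperative adaptive cruise control,'' in \emph{IEEE Conf. on Intelligent Transportation Systems}, 2011, pp. 260--265.

\bibitem{Teixeira} A.~Teixeira, I.~Shames, H.~Sandberg, and K.~H. Johansson, ``A secure control framework for resource-limited adversaries,'' \emph{Automatica}, vol.~51, pp. 135--148, 2015.

\bibitem{KF} T.~Keijzer and R.~M.~G. Ferrari, ``Detection of network and sensor cyber-attacks in platoons of cooperative autonomous vehicles: a sliding-mode observer approach,'' arXiv:2104.03798, 2021.

\bibitem{Seiler} P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. on Automatic Control}, vol.~49, no.~10, 2004.

\bibitem{Middleton} R.~H. Middleton and J.~H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. on Automatic Control}, vol.~55, no.~7, 2010.

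\bibitem{Farnam} A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{Besselink} B.~Besselink and K.~H. Johansson, ``String stability and a delay-based spacing policy for vehicle platoons subject to disturbances,'' \emph{IEEE Trans. on Automatic Control}, vol.~62, no.~9, 2017.

\bibitem{Theodosis} D.~Theodosis, A.~Samii, and N.~Bekiaris-Liberis, ``A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees,'' arXiv:2607.24228, 2026.

\bibitem{Trakas} P.~S. Trakas, C.~P. Bechlioulis, and T.~Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.

\bibitem{FanLynch} R.~Fan and N.~Lynch, ``Gradient clock synchronization,'' \emph{Distributed Computing}, vol.~18, no.~4, pp. 255--266, 2006.

\bibitem{LLW} C.~Lenzen, T.~Locher, and R.~Wattenhofer, ``Tight bounds for clock synchronization,'' \emph{Journal of the ACM}, vol.~57, no.~2, 2010.

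\bibitem{KuhnOshman} F.~Kuhn and R.~Oshman, ``Gradient clock synchronization using reference broadcasts,'' arXiv:0905.3454, 2009.

\bibitem{Lenzen} C.~Lenzen, ``Gradient clock synchronization with practically constant local skew,'' arXiv:2511.01420, 2025.
\end{thebibliography}
\end{document}
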